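\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\ind{{\mathbb I}}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\sS{{\sf S}}
\def\normal{{\sf N}}
\def\diag{{\rm diag}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\bb{{\mathbf b}}
\def\be{{\mathbf e}}
\def\bff{{\mathbf f}}
\def\bg{{\mathbf g}}
\def\bm{{\mathbf m}}
\def\bq{{\mathbf q}}
\def\br{{\mathbf r}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}
\def\bx{{\mathbf x}}
\def\by{{\mathbf y}}
\def\bz{{\mathbf z}}
\def\bE{{\mathbf E}}
\def\bG{{\mathbf G}}
\def\bH{{\mathbf H}}
\def\bK{{\mathbf K}}
\def\bM{{\mathbf M}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbf R}}
\def\bW{{\mathbf W}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
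\def\bZ{{\mathbf Z}}
\def\bxi{{\boldsymbol\xi}}
\def\btheta{{\boldsymbol\theta}}
\def\bTheta{{\boldsymbol\Theta}}
\def\bDelta{{\boldsymbol\Delta}}
\def\hbv{\widehat{\mathbf v}}
\def\hbxi{\widehat{\boldsymbol\xi}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Sparse PCA via First-Order Methods: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ Gaussian samples in dimension $p\asymp n$. Their covariance has a spike of strength $\beta<\sqrt{p/n}$, too weak for PCA, with $s$ non-zero entries of equal magnitude. Deshpande and Montanari showed that the spike can be recovered for $s$ of order $\sqrt n$ by thresholding all $p^2$ entries of the sample covariance. Scalable algorithms do not form this matrix. They inspect the $p$ sample variances and then multiply the data matrix by a sequence of adaptively chosen vectors.

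We show that these first-order methods have a sharp threshold at
\[
s_*=\beta\sqrt{\frac{n}{2\log (p/\beta^2n)}}\,.
\]
For $s\le(1-\delta)s_*$, a variance-weighted PCA recovers the spike exactly with $O(\log p)$ products, hence in nearly linear time. When $p\le 8\beta^2n$ it tolerates larger supports than covariance thresholding with any odd kernel. For $(1+\delta)s_*\le s=o(p)$, no algorithm making $s^{1-\delta}$ products finds a vector correlated with the spike. This holds even if it knows the sample variances up to noise equal to an arbitrarily small fixed fraction of their standard deviation.

The lower bound uses no complexity assumption and allows unlimited computation between products. Its exponent is optimal, since $s^{1+o(1)}$ products suffice. Earlier lower bounds that locate the threshold of general first-order methods apply to a bounded number of iterations.
\end{abstract}

\section{Introduction}

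Consider the sparse spiked covariance model of Johnstone and Lu \cite{JL09}. The $n$ samples are the rows of
\begin{align}
\bX=\sqrt\beta\,\bu\bv^\sT+\bZ\in\reals^{n\times p},\qquad \bv=\bxi/\sqrt s,\qquad \bxi\in\{0,+1,-1\}^p,\label{eq:model}
\end{align}
where $\bu$ and $\bZ$ have independent standard normal entries, and the support $\sS$ of $\bxi$ has about $s$ elements. The goal is to recover $\bxi$. In this introduction $\beta$ is fixed and $p/n\to\gamma\in(0,\infty)$.

The leading eigenvector of $\bG=\bX^\sT\bX/n$ is correlated with $\bv$ if $\beta^2>\gamma$, and is asymptotically orthogonal to it if $\beta^2<\gamma$ \cite{BBP05,Pau07}. In the second case one has to use sparsity. Johnstone and Lu select the coordinates of largest sample variance, which identifies the support when $s\lesssim\sqrt{n/\log p}$ \cite{AW09}. Krauthgamer, Nadler and Vilenchik \cite{KNV15} proposed to threshold every entry of $\bG$ before computing the eigenvector. Deshpande and Montanari \cite{DM16} proved that this succeeds for $s\lesssim\sqrt n$. The exact phase transition of that method, for general odd kernels, was found by Feldman, Misiakiewicz and Romanov \cite{FMR24}. Semidefinite programming also reaches the order $\sqrt n$ \cite{dKNS20}. Novikov \cite{Nov23} reaches $K\sqrt n$ for every $K$, with a running time whose exponent grows with $K$. Exhaustive search works up to $s\asymp n/\log p$.

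These results leave two matters unsettled.
\begin{description}
\item[On the side of algorithms,] the methods above that reach $\sqrt n$ work with all pairwise covariances. Computing them takes order $np^2$ operations, or a fast matrix multiplication, while the data have size $np$. Power iterations with thresholding \cite{YZ13}, gradient methods and approximate message passing (AMP) cost only $O(np)$ per step. To our knowledge, no method of this kind was known to reach $\sqrt n$ when $\beta^2<\gamma$.
\item[On the side of lower bounds,] it was conjectured in \cite{KNV15} that no efficient algorithm succeeds for $s=n^{1/2+\delta}$ when $\beta^2\le\gamma$. The evidence includes reductions from planted clique \cite{BR13,BB19}, and bounds for low-degree polynomials \cite{DKWB24} and for certain Markov chains \cite{BWZ20}. For general first-order methods, Celentano, Montanari and Wu \cite{CMW20} proved sharp bounds when $s$ is proportional to $p$; see also \cite{MW24}. In their analysis the number of iterations stays bounded as $n\to\infty$. Even the power method from a random start needs more.
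\end{description}
We therefore ask:
\begin{quote}
\emph{What is the largest support that can be recovered from the sample variances and a sequence of matrix--vector products, when the number of products may grow polynomially?}
\end{quote}

The answer is governed by the single number
\begin{align}
\frac{\beta^2n}{p}\,\exp\Big(\frac{\beta^2n}{2s^2}\Big),\label{eq:intro}
\end{align}
which equals one at $s=s_*$. When it exceeds one, the following procedure recovers $\pm\bxi$ with $O(\log p)$ products.
\begin{enumerate}
\item Weight each coordinate by a logistic function of its sample variance.
\item Run the power method on the weighted covariance matrix, without forming it.
\item Round the result, using a few further products.
\end{enumerate}
When \eqref{eq:intro} is below one, we prove that $s^{1-o(1)}$ products are necessary. With $s^{1+o(1)}$ products one can read enough samples for exhaustive search. Thus, beyond the threshold, adaptive products do not improve on the exponent obtained by reading the samples one at a time.

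\paragraph{Related ideas.} Screening by variance followed by PCA goes back to \cite{JL09}. Jin, Ke and Wang \cite{JKW17} found its phase diagram at the level of polynomial exponents. Our choice of weights follows the optimization used for spectral methods in phase retrieval \cite{LL20,MM19} and for heteroscedastic PCA \cite{HYFB23}. Row sums play a similar role for positive spikes in \cite{MK25}. For planted clique, the constant attainable in nearly linear time is studied in \cite{DM15,KM26}.

Our lower bound starts from two tools of Simchowitz, El Alaoui and Recht \cite{SER18}: orthogonal queries see fresh noise, and likelihood ratios can be truncated when the queries become correlated with the spike. They used these to prove a logarithmic lower bound for PCA with a dense spike. Query lower bounds for planted problems have also been derived from communication complexity \cite{RWYZ21}, without sharp constants. Li and Wei \cite{LW22} follow given AMP algorithms for polynomially many steps.

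Section \ref{sec:main} states the results and Section \ref{sec:strategy} explains the argument. Section \ref{sec:practical} compares the algorithm with covariance thresholding. The proofs occupy Sections \ref{sec:prelim}--\ref{sec:lower}.

\section{Algorithm and main results}\label{sec:main}

We first define the class of algorithms. The standardized sample variances, observed with noise level $\eps\ge0$, are
\begin{align}
d_j=\sqrt{n/2}\,(\bG_{jj}-1)+\eps\,\omega_j,\qquad j\in[p],\label{eq:d}
\end{align}
where the $\omega_j$ are standard normal and independent of each other and of everything else. Outside the support, the first term has mean zero and variance one.

\begin{definition}
A \emph{first-order method with $T$ products at noise level $\eps$} receives $d_1,\dots,d_p$ and makes at most $T$ queries. A \emph{right query} $\bq\in\reals^p$ returns $\bX\bq$. A \emph{left query} $\br\in\reals^n$ returns $\bX^\sT\br$. Each query, and the output, is an arbitrary measurable function of the model parameters, of all that has been received so far, and of independent randomness. The value $\eps=\infty$ means that the $d_j$ are not supplied.
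\end{definition}

The products are exact. Multiplying by $\bG$ costs two of them, and reading a row or a column of $\bX$ costs one. No continuity, separability or efficiency is required of the method. The class contains Krylov methods, truncated power iterations, AMP, and gradient or Langevin dynamics for any objective of the form $F(\bq,\bX\bq)$, with random or spectral initialization.

Except in Theorem \ref{thm:general}, we work under the following assumption.
\begin{enumerate}
\item[{\sf A}] The strength $\beta>0$ is fixed, $p/n\to\gamma\in(0,\infty)$, $s\to\infty$, and $\mu_n\equiv\beta\sqrt n/s\to\mu\in[0,\infty]$.
\end{enumerate}
We set
\begin{align}
\Lambda(\eps)=\frac{\beta^2}{\gamma}\exp\Big(\frac{\mu^2}{2(1+\eps^2)}\Big)\quad\text{for }\eps<\infty,\qquad\qquad\Lambda(\infty)=\frac{\beta^2}{\gamma}\,.
\end{align}
Thus $\Lambda(0)$ is the limit of \eqref{eq:intro}.

\subsection{Recovery in nearly linear time}

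\begin{algorithm}
\caption{Variance-weighted PCA}\label{alg}
\begin{algorithmic}[1]
\Statex {\bf Input:} data $\bX$, parameters $\beta,s,K$, weights $\bW=\diag(w_1,\dots,w_p)$ with $w_j\in[0,1]$.
\State Run $\lceil K\log p\rceil$ steps of the power method on $\bW^{1/2}\bG\bW^{1/2}$ from a Gaussian start. Let $\bq$ be the resulting unit vector and put $\hbv^0=\bW^{1/2}\bq$.
\State Obtain $\hbv^1$ by keeping the $k=\min(p,\lceil\sqrt{sn/\log p}\,\rceil)$ entries of $\hbv^0$ of largest modulus.
\State Let $\hbxi^1$ hold the signs of the $s$ entries of $(\bG-\id)\hbv^1$ of largest modulus, and zeros elsewhere.
\State For $t=1,\dots,\lceil\log_2s\rceil$, round the entries of $\beta^{-1}(\bG-\id)\hbxi^t$ to $\{0,\pm1\}$ to get $\hbxi^{t+1}$.
\Statex {\bf Output:} the last iterate.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} uses $O(\log p)$ products and $O(np\log p)$ arithmetic operations. We take
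\begin{align}
w_j=\frac{f(d_j)}{1+f(d_j)}\,,\label{eq:weights}
\end{align}
where $f\ge0$ is bounded, Lipschitz and non-decreasing, and satisfies
\begin{align}
\gamma\,\E f(N_\eps)^2<1<\beta\,\E f\big(N_\eps+\mu/\sqrt2\big),\qquad N_\eps\sim\normal(0,1+\eps^2).\label{eq:f}
\end{align}
Such a function exists whenever $\Lambda=\Lambda(\eps)>1$. Indeed, for finite $\mu$ and $\eps$, let $L$ be the likelihood ratio of $N_\eps+\mu/\sqrt2$ to $N_\eps$. Then $\E L(N_\eps)^2=\E L(N_\eps+\mu/\sqrt2)=\gamma\Lambda/\beta^2$. For $f=\beta\gamma^{-1}\Lambda^{-3/4}L$, the outer terms of \eqref{eq:f} are $\Lambda^{-1/2}$ and $\Lambda^{1/4}$, and it remains to cap $f$ at a large constant. If $\mu=\infty$ we use the function built for a large finite $\mu$. If $\eps=\infty$ we take a constant between $1/\beta$ and $1/\sqrt\gamma$.

\begin{theorem}\label{thm:upper}
Assume {\sf A} and $s=o(n/\log p)$. Let $\eps\in[0,\infty]$ satisfy $\Lambda(\eps)>1$, and let $\bxi$ be any vector with $|\sS|=(1+o(1))s$. Then Algorithm \ref{alg}, with the weights \eqref{eq:weights} and a large enough constant $K$, returns $\bxi$ or $-\bxi$ with probability $1-o(1)$.
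\end{theorem}

Outside the proportional regime, weights in $\{0,1\}$ give the order of sample size that \cite{DM16} obtained for covariance thresholding.

\begin{theorem}\label{thm:general}
For every $\beta>0$ there are constants $K,K_0$ with the following property. Let $s\to\infty$, $|\sS|=(1+o(1))s$ and $n\ge K_0s^2\log(e+p/s^2)$. Then Algorithm \ref{alg}, with $\eps=0$ and $w_j=\ind(d_j>\mu_n/3)$, returns $\bxi$ or $-\bxi$ with probability $1-o(1)$.
\end{theorem}

\subsection{A matching lower bound}

Our main result is that no first-order method improves on Theorem \ref{thm:upper}, even with polynomially many products.

\begin{theorem}\label{thm:lower}
Assume {\sf A}, fix $\delta>0$, and suppose that $p^\delta\le s=o(p)$. Let the entries of $\bxi$ be independent, with $\P(\xi_j=1)=\P(\xi_j=-1)=s/(2p)$. Let $\eps\in(0,\infty]$ satisfy $\Lambda(\eps)<1$.

Consider any first-order method with at most $s\,p^{-\delta}$ products at noise level $\eps$, which outputs a unit vector $\hbv$ and a set $\widehat\sS$ of size at most $2s$. Then, for every fixed $\delta'>0$, with probability $1-o(1)$,
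\begin{align}
\<\hbv,\bv\>^2\le C\,\frac sp\qquad\text{and}\qquad\frac{|\widehat\sS\cap\sS|}{s}\le p^{\delta'}\,\frac sp\,.\label{eq:lower}
\end{align}
The constant $C$ depends only on $\beta,\gamma,\mu,\eps$.
\end{theorem}

A set of $s$ coordinates chosen at random captures a fraction $s/p$ of the support on average. The second bound says that the method beats this by at most a factor $p^{o(1)}$.

\begin{corollary}\label{cor:complexity}
Assume {\sf A} and $p^\delta\le s\le p^{1-\delta}$. Let $\bxi$ be as in Theorem \ref{thm:lower} and $\eps\in(0,\infty]$. The least number of products with which $\pm\bxi$ can be recovered with probability at least $1/2$ is
\[
O(\log p)\quad\text{if }\Lambda(\eps)>1,\qquad\qquad s^{1+o(1)}\quad\text{if }\Lambda(\eps)<1.
\]
\end{corollary}

\begin{remark}
If $s\gg\sqrt n$, then $\Lambda(\eps)=\beta^2/\gamma$. For $\beta^2<\gamma$, Theorem \ref{thm:lower} thus proves the conjecture of \cite{KNV15} within the class of first-order methods, up to the largest exponent of $T$ for which it is true in this class. If the variances are withheld, the PCA threshold is optimal at every sparsity level covered by the theorem.
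\end{remark}

\begin{remark}
Since $\Lambda(\eps)\uparrow\Lambda(0)$ as $\eps\downarrow0$, the condition $\Lambda(0)<1$ gives the lower bound at every positive noise level, and $\Lambda(0)>1$ gives recovery at all small noise levels. We do not prove the lower bound at $\eps=0$ itself. Nor is Theorem \ref{thm:lower} a statement about all polynomial time algorithms. For $0<\mu<\infty$, the algorithm of \cite{Nov23} succeeds in polynomial time even when $\Lambda(0)<1$.
\end{remark}

\section{Algorithm intuition and proof strategy}\label{sec:strategy}

This section is heuristic, and nothing in it is used in the proofs. Put $\bm=\sqrt{\beta/s}\,\bu$, so that the columns of $\bX$ are
\begin{align}
\bx_j=\xi_j\bm+\bz_j\in\reals^n.\label{eq:columns}
\end{align}
Take $\eps=0$. Then $d_j$ is close to $\normal(\xi_j^2\mu/\sqrt2,1)$. For finite $\mu$ no single coordinate can be classified from $d_j$, which is why diagonal thresholding fails. The variances are nevertheless useful, because the effective dimension has to be reduced only by a constant factor for PCA to work.

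Suppose that a method holds a unit vector $\br$ with $\<\bm,\br\>=a$. The answer $\bX^\sT\br$ is $a\bxi$ plus white noise. The posterior mean of $\bxi$ given this answer and the variances has squared norm about $A^2=(s^2/p)e^{\mu^2/2}\sinh(a^2)$. So the best unit vector $\bq$ has $\<\bxi,\bq\>\approx A$. The answer $\bX\bq$ is $A\bm$ plus white noise, and gives a new $\br$ with $\<\bm,\br\>\approx\mu_nA$. One round therefore acts as
\[
a^2\longmapsto\Lambda(0)\,\sinh(a^2),
\]
and the fixed point at zero loses stability at $\Lambda(0)=1$.

To prove the lower bound we do not follow this recursion step by step. We give the span of all left queries a budget $a$ for its overlap with $\bm$, and the span of all right queries a budget $A$ for its overlap with $\bxi$. We then show that no budget can be the first to fail. While the budgets hold, all left answers together are a function of one Gaussian observation of $\bxi$ at signal-to-noise ratio $a^2$. The right answers depend on $\bxi$ through $T$ scalars, and these can be enumerated at a cost $e^{O(T\log p)}$.

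This enumeration alone is not enough for a sparse spike. Knowing one coordinate of the support takes only $\log p$ bits, yet it gives $\<\bxi,\bq\>=1$, which can already exceed the budget when $s\asymp\sqrt n$. We therefore split each vector in the query span into a flat part and its peaks, by soft thresholding. The flat part has tails light enough to pay for the enumeration, and it produces the sharp constant.

For the peaks we prove that the support is \emph{spread} given the answers: no short list of $k$-sets computed from them contains a subset of $\sS$, even for $k$ as small as $s^2/p$. This follows from a bound on high moments of a truncated likelihood ratio, which does not deteriorate with $T$. A covering argument then shows that peaks correlated with $\bxi$ would produce such a list. Certifying a large supremum by a small family of sets is the idea behind Talagrand's conjecture on selector processes, proved in \cite{PP24}. In our case the family can be written down directly.

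Finally, conditioning on the column lengths destroys the Gaussian structure of $\bZ$. The noise $\eps>0$ lets us keep a small Gaussian component that is independent of the variances.

\section{Practical aspects and comparison with covariance thresholding}\label{sec:practical}

For $\eps=0$ and $\mu<\infty$, the function $f$ constructed above is a capped multiple of $e^{\mu x/\sqrt2}$. The weights \eqref{eq:weights} are then a capped logistic function of the sample variance. The algorithm makes $O(\log p)$ passes over the data and needs $O(n+p)$ additional memory.

One might expect to pay for this speed in statistical power. To compare, let $0<\mu<\infty$ and consider covariance thresholding with an odd kernel, under the hypotheses of \cite[Theorem 2.4]{FMR24}. Let $a_\ell$ be the orthonormal Hermite coefficients of the kernel, and put
\[
b^2=\sum_{\ell\ge3}a_\ell^2,\qquad\tau=\beta\sum_{\ell\ge3}a_\ell\,\mu^{\ell-1}/\sqrt{\ell!}\,.
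\]
That theorem says that the leading eigenvector is informative only if a root $x$ of the equation below satisfies the inequality next to it:
\[
1+\tau x+\beta\,\frac{a_1x}{1+a_1\gamma x}=0,\qquad\qquad\gamma\Big\{b^2x^2+\Big(\frac{a_1x}{1+a_1\gamma x}\Big)^2\Big\}<1.
\]
By Cauchy--Schwarz this forces $\beta^2+\tau^2/b^2>\gamma$. A second application of Cauchy--Schwarz, over odd $\ell$, gives the necessary condition
\begin{align}
\frac{\beta^2}{\gamma}\cdot\frac{\sinh(\mu^2)}{\mu^2}>1.\label{eq:kernel}
\end{align}
The function $y\mapsto\log(\sinh(y)/y)-y/2$ is convex, vanishes at zero, and is negative at $y=2\log8$. Hence for $1<\gamma/\beta^2\le8$, Algorithm \ref{alg} tolerates a strictly larger support than any such kernel. For example, when $p=n$ and $\beta=1/2$ it works up to $s\approx0.300\sqrt n$, whereas \eqref{eq:kernel} fails beyond $s\approx0.277\sqrt n$. For all $\gamma/\beta^2>1$, the inequality $\sinh(y)/y\le e^y$ shows that these kernels cannot go beyond $\sqrt2\,s_*$.

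\section{Proof preliminaries}\label{sec:prelim}

\subsection{Notation}

We use the column representation \eqref{eq:columns} and write $D(\bx)=(\|\bx\|^2-n)/\sqrt{2n}$, so that $d_j=D(\bx_j)+\eps\omega_j$. For matrices, $\|\cdot\|$ is the operator norm and $\<\cdot,\cdot\>$ is the Frobenius inner product. A \emph{standard} vector or matrix has independent $\normal(0,1)$ entries. Soft thresholding is $\eta(x;h)={\rm sgn}(x)(|x|-h)_+$, applied to vectors entrywise. Positive constants $c,C$ may depend on the fixed parameters and may change between lines. \emph{With high probability} means with probability $1-o(1)$.

\subsection{Preliminary facts}

A standard $n\times k$ matrix has norm at most $\sqrt n+\sqrt k+t$ except with probability $2e^{-t^2/2}$. The next lemma follows from the corresponding bound for sample covariances, Bernstein's inequality and union bounds; see \cite{Ver12}.

\begin{lemma}\label{lem:rip}
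Let $\bE=\bG-\id-\beta\bv\bv^\sT$, with $\|\bv\|\le2$ and $p\to\infty$. If $k\log p=o(n)$, then with high probability every principal submatrix of $\bE$ of size at most $2k$ has norm at most $C\sqrt{k\log p/n}$, and $\|\bE\bv\|_\infty\le C\sqrt{\log p/n}$.
\end{lemma}

We need two standard facts on sample covariance matrices with a general population.

\begin{lemma}\label{lem:mp}
Let $p/n\to\gamma\in(0,\infty)$. Let $\bW$ be deterministic and diagonal, with entries in $[0,w_+]$ whose empirical law converges to the law of a variable $w$. For a standard $\bZ$, put $\bK=\bW^{1/2}\bZ^\sT\bZ\bW^{1/2}/n$. For $t>w_+$, put $\psi(t)=t+\gamma\,\E\{tw/(t-w)\}$.
\begin{enumerate}
\item[(a)] We have $\|\bK\|\le\psi(t)+o_P(1)$.
\item[(b)] If $\psi'(t)>0$, then for deterministic vectors $\by$ of bounded norm,
\[
\<\by,(\psi(t)-\bK)^{-1}\by\>=\frac{t}{\psi(t)}\<\by,(t-\bW)^{-1}\by\>+o_P(1).
\]
\end{enumerate}
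\end{lemma}
Part (a) is the bound on the right edge of the spectrum \cite[Chapter 6]{BS10}. Part (b) is the Marchenko--Pastur theorem for quadratic forms of the resolvent \cite{RM11}, evaluated where the companion Stieltjes transform equals $-1/t$. It extends from non-real arguments to $\psi(t)$ by Vitali's theorem, since (a) with a slightly smaller $t$ separates $\psi(t)$ from the spectrum.

\begin{lemma}[Dual Sudakov inequality, {\cite[Section 3.3]{LT91}}]\label{lem:sudakov}
Let $\|\cdot\|_*$ be a seminorm on a Euclidean space, and $\bg$ a standard Gaussian vector of that space. For $x>0$, the Euclidean unit ball contains an $x$-net for $\|\cdot\|_*$ of size at most $\exp\{C(\E\|\bg\|_*)^2/x^2\}$, with $C$ absolute.
\end{lemma}

\subsection{Oracles with fresh noise}

A method needs to submit only the component of a query orthogonal to its earlier queries on the same side. We therefore assume that the right queries are orthonormal, and so are the left queries. Let $\bP_t$ and $\bR_t$ be the projectors on the spans of the right and left queries among the first $t$. They are determined by the first $t-1$ answers.

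\begin{lemma}\label{lem:fresh}
Let $\bM$ be deterministic and $\bH$ standard. A method querying $\bM+\sigma\bH$ can be simulated, without knowledge of $\bM$ and with the same queries, from an oracle that answers the $t$-th query by $\bM\bq_t+\sigma\bg_t$ or $\bM^\sT\br_t+\sigma\bg_t$. Here the $\bg_t$ are independent standard vectors.
\end{lemma}
\begin{proof}
By induction and Gaussian conditioning, given the first $t-1$ answers, $(\id-\bR_{t-1})\bH(\id-\bP_{t-1})$ has the law it would have if $\bH$ were a fresh standard matrix. Consider a right query. The projection of its answer by $\bR_{t-1}$ is known from the earlier left answers. The rest has the conditional law of $(\id-\bR_{t-1})(\bM\bq_t+\sigma\bg_t)$. Left queries are symmetric.
\end{proof}

We also run the simulation against other oracles. Their answers are $\by_t=\bff_t+\sigma\bg_t$, where the mean $\bff_t$ is a function of the earlier answers. Let $\P_\bff$ be the law of the $T$ answers. Its density with respect to $\P_0$ is $L_\bff=\exp\{\sigma^{-2}\sum_t(\<\bff_t,\by_t\>-\|\bff_t\|^2/2)\}$.

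\begin{lemma}\label{lem:lr}
Suppose that the hypotheses below hold for every sequence of answers.
\begin{enumerate}
\item[(a)] If $\sum_t\|\bff_t-\bff'_t\|^2\le\sigma^2B$, then $\P_\bff(\cE)\le e^{B/2}\,\P_{\bff'}(\cE)^{1/2}$ for every event $\cE$.
\item[(b)] If $\sum_t\<\bff^i_t,\bff^j_t\>\le\sigma^2B_{ij}$ for $1\le i<j\le\ell$, then $\E_0\prod_{i\le\ell}L_{\bff^i}\le\exp\sum_{i<j}B_{ij}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Completing squares gives
\[
\frac{L_\bff^2}{L_{\bff'}}=L_{2\bff-\bff'}\,e^{\sigma^{-2}\sum_t\|\bff_t-\bff'_t\|^2},\qquad\prod_iL_{\bff^i}=L_{\sum_i\bff^i}\,e^{\sigma^{-2}\sum_{i<j}\sum_t\<\bff_t^i,\bff_t^j\>}.
\]
Every density has $\P_0$-mean one. This proves (b), and (a) follows by Cauchy--Schwarz.
\end{proof}

\section{Proof of Theorems \ref{thm:upper} and \ref{thm:general}}\label{sec:upper}

Both theorems reduce to showing that the spike raises the norm of the weighted data matrix. That is, for constants $c,C>0$, with high probability,
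\begin{align}
\|\bZ\bW^{1/2}\|+c\sqrt n\le\|\bX\bW^{1/2}\|\le C\sqrt n.\label{eq:gap}
\end{align}
They follow at once from the next three propositions.

\begin{proposition}\label{prop:round}
Suppose that $s\to\infty$, $|\sS|=(1+o(1))s$ and $s\log p=o(n)$. If $\hbv^0$ is any random vector with $\|\hbv^0\|\le1$ and $|\<\hbv^0,\bv\>|\ge c$ with high probability, then steps 2--4 return $\pm\bxi$ with high probability. Under \eqref{eq:gap}, step 1 produces such a vector for $K$ large.
\end{proposition}

\begin{proposition}\label{prop:gap1}
The hypotheses of Theorem \ref{thm:upper} imply \eqref{eq:gap}.
\end{proposition}

\begin{proposition}\label{prop:gap2}
For $K_0$ large, the hypotheses of Theorem \ref{thm:general} imply \eqref{eq:gap} and $s\log p=o(n)$.
\end{proposition}

We will use repeatedly the identity
\begin{align}
D(\bx_j)=D(\bz_j)+\frac{\mu_n}{\sqrt2}\,\xi_j^2+\xi_j^2\,\frac\beta s\,D(\bu)+\xi_j\sqrt{\frac2n}\,\<\bm,\bz_j\>.\label{eq:expand}
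\end{align}
The last two terms vanish off the support. Uniformly on the support they are $O_P(\sqrt{\log s/s})$.

\subsection{Proof of Proposition \ref{prop:round}}

With high probability the normalized starting vector has overlap at least $1/p$ with the top eigenvector. So for any fixed $x>0$ and $K$ large, step 1 gives $\|\bX\bW^{1/2}\bq\|\ge(1-x)\|\bX\bW^{1/2}\|$. On the other hand,
\[
\|\bX\bW^{1/2}\bq\|\le\|\bZ\bW^{1/2}\|+\sqrt\beta\,\|\bu\|\,|\<\bv,\hbv^0\>|.
\]
Together with \eqref{eq:gap}, this proves the last claim.

For the first claim, assume by symmetry that $\<\hbv^0,\bv\>\ge c$. If $k<p$, then $k/s\to\infty$ and the entries dropped in step 2 have modulus at most $k^{-1/2}$. In either case $\<\hbv^1,\bv\>\ge c/2$. Also $k\log p=o(n)$. By Lemma \ref{lem:rip} there is $e_n\to0$ such that, with high probability, for all $k$-sparse $\by$ and all $x>0$,
\begin{align}
\#\{j:|(\bE\by)_j|\ge x\}\le e_n\|\by\|^2/x^2\qquad\text{whenever the right side is less than }k.\label{eq:count}
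\end{align}
Now $(\bG-\id)\hbv^1=x\bxi+\bE\hbv^1$ with $x\ge\beta c/(2\sqrt s)$. By \eqref{eq:count}, only $o(s)$ entries of $\bE\hbv^1$ reach $x/2$ in modulus. Hence $\hbxi^1$ differs from $\bxi$ in $o(s)$ places.

Suppose that $\hbxi^t$ has $N_t$ wrong entries, with $N_t\le N_1=o(s)$. Then
\[
\beta^{-1}(\bG-\id)\hbxi^t=\frac{\<\bxi,\hbxi^t\>}{s}\,\bxi+\beta^{-1}\bE\bxi+\beta^{-1}\bE(\hbxi^t-\bxi).
\]
The sum of the first two terms is within $o(1)$ of $\bxi$ in every entry, by Lemma \ref{lem:rip}. A rounding error therefore requires an entry of modulus at least $1/4$ in the third term. By \eqref{eq:count}, $N_{t+1}\le64e_nN_t/\beta^2\le N_t/2$. No error is left after $\lceil\log_2s\rceil$ steps.\qed

\subsection{Proof of Proposition \ref{prop:gap1}}

The upper bound in \eqref{eq:gap} is clear. For the lower bound we first make the weights independent of the noise. Let $\bW_0$ be built from $d_j^0=D(\bz_j)+\xi_j^2\mu_n/\sqrt2+\eps\omega_j$ in place of $d_j$. (If $\eps=\infty$ the weights are constant and $\bW_0=\bW$.) By \eqref{eq:expand}, $\|\bW^{1/2}-\bW_0^{1/2}\|=o_P(1)$.

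Obtain $\widetilde\bZ$ from $\bZ$ by keeping the direction of each column and resampling its length. The length and direction of a standard vector are independent. So $\widetilde\bZ$ is standard and independent of $(\bW_0,\bu)$. All lengths are $\sqrt n+O_P(\sqrt{\log p})$, so $\|\bZ-\widetilde\bZ\|=O_P(\sqrt{\log p})$. It is thus enough to prove \eqref{eq:gap} for $\bW_0$, $\widetilde\bZ$ and $\widetilde\bX=\bm\bxi^\sT+\widetilde\bZ$.

Condition on $(\bW_0,\bu)$. The weights are at most some $w_+<1$, and their empirical law converges in probability to the law of $f(N_\eps)/(1+f(N_\eps))$. In Lemma \ref{lem:mp} we therefore have
\[
\psi(1)=1+\gamma\,\E f(N_\eps),\qquad\psi'(1)=1-\gamma\,\E f(N_\eps)^2>0.
\]
Part (a), with $t$ slightly below one, gives $\|\widetilde\bZ\bW_0^{1/2}\|^2/n\le\psi(1)-c$ with high probability.

Rotate $\reals^n$ so that $\bm$ points along the first axis. Then $\bW_0^{1/2}\widetilde\bX^\sT\widetilde\bX\bW_0^{1/2}/n=\bK+\by\by^\sT$. Here $\bK$ is formed from the last $n-1$ rows, and $\by=\bW_0^{1/2}(\|\bm\|\bxi+\bg)/\sqrt n$ with $\bg$ standard and independent of $\bK$. By the law of large numbers,
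\[
\<\by,(1-\bW_0)^{-1}\by\>=\frac1n\sum_jf(d_j^0)(\|\bm\|\xi_j+g_j)^2\longrightarrow\beta\,\E f(N_\eps+\mu/\sqrt2)+\gamma\,\E f(N_\eps).
\]
The limit exceeds $\psi(1)$ by \eqref{eq:f}. Part (b) now gives $\<\by,(\psi(1)-\bK)^{-1}\by\>>1$ with high probability. Since $\|\bK\|<\psi(1)$, this means that $\bK+\by\by^\sT$ has an eigenvalue above $\psi(1)$.\qed

\subsection{Proof of Proposition \ref{prop:gap2}}

Since $\log p\le2\log s+\log(e+p/s^2)$, we have $s\log p=o(n)$. Let $J=\{j:w_j=1\}$. As $\mu_n=o(\sqrt n)$, the chi-square tail bound shows that a coordinate outside $\sS$ belongs to $J$ with probability at most $e^{-\mu_n^2/36}\le(e+p/s^2)^{-2}$, for $K_0$ large. These events are independent, so $|J\setminus\sS|\le s^2$ with high probability.

The set $J\cup\sS$ depends only on the column lengths of $\bZ$, and these are uniformly $(1+o_P(1))\sqrt n$. Resampling them as above gives, with high probability,
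\[
\|\bZ\bW^{1/2}\|\le(1+o(1))(\sqrt n+2s)\le(1+3K_0^{-1/2})\sqrt n.
\]
By \eqref{eq:expand}, for $K_0$ large, $J$ contains with high probability every $j\in\sS$ with $D(\bz_j)>-1$, and hence more than half of $\sS$. Test $\bG$ on the normalized restriction of $\bv$ to $J$ and apply Lemma \ref{lem:rip}. This gives $\|\bX\bW^{1/2}\|^2/n\ge1+\beta/2-o(1)$. Finally $\|\bX\bW^{1/2}\|\le\|\bZ\bW^{1/2}\|+C\sqrt n$. So \eqref{eq:gap} holds for $K_0$ large.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Put $\rho=s/p$ and $\kappa=s^2/p$. We append the output $\hbv$ as a right query, and pad the method so that it makes exactly $T\le2sp^{-\delta}$ queries.

We work in a slightly different model. Let $\varphi$ be the increasing map that sends $\normal(0,1)$ to the law of the length of a standard vector in $\reals^n$. By the Gaussian isoperimetric inequality, $\varphi$ is $1$-Lipschitz. Let $N_1,\dots,N_p$ be standard normal, let $\bTheta$ have columns $\btheta_j$ uniform on the unit sphere, and let $\bH$ be standard. Take all of these independent of each other and of $(\bxi,\bm)$. In the \emph{ideal model} with parameters $\alpha\in(0,1)$ and $\nu\ge0$, we set $\sigma=\sqrt{1-\alpha^2}$ and
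\begin{align}
\bX=\bm\bxi^\sT+\alpha\,\bTheta\,\diag(\varphi(N_j))+\sigma\bH,\qquad d^*_j=N_j+\nu\xi_j^2.\label{eq:ideal}
\end{align}
The method receives $d^*$ instead of $d$. The pair $(\bX,\bxi)$ has the same law as before.

\begin{proposition}\label{prop:ideal}
It suffices to prove \eqref{eq:lower} in the ideal model, with $\alpha$ fixed and a convergent sequence $\nu=\nu_n$ such that $\Lambda_*\equiv\lim(\beta^2n/p)\,e^{\nu^2}<1$.
\end{proposition}

All bounds below are uniform over methods, so we condition on the internal randomness. Fix $a>0$ with $\Lambda_*\sinh(a^2)<a^2$, and put
\[
A_0^2=\frac{\kappa\,e^{\nu^2}\sinh(a^2)}{1-\rho}\,.
\]
Then $\mu_n^2A_0^2\to\Lambda_*\sinh(a^2)$. We can therefore fix $\zeta\in(0,1/3)$ such that $A=A_0/(1-3\zeta)$ satisfies
\begin{align}
(1+\zeta)\mu_nA\le(1-\zeta)a\label{eq:contract}
\end{align}
for large $n$. Note that $A\asymp\sqrt\kappa$. With $\lambda_{t,j}=\|\bP_t\be_j\|^2+\|\bR_t\btheta_j\|^2$, the three budgets at time $t$ are
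\begin{align}
\|\bP_t\bxi\|\le A,\qquad\|\bR_t\bm\|\le a,\qquad\sum_{j\in\sS}\lambda_{t,j}\le\kappa.\label{eq:budgets}
\end{align}
Let $t_*$ be the first time at which one of them fails, with $t_*=\infty$ if none does. Let $B_t$ be the unit ball of the range of $\bP_t$. Set
\[
h=p^{\delta/3-1/2},\qquad\bw^\flat=\bw-\eta(\bw;h),
\]
so that $\bw^\flat$ is $\bw$ with its entries clipped to $[-h,h]$.

\begin{proposition}\label{prop:flat}
With high probability, at time $t=t_*\wedge T$,
\begin{align}
\|\bR_t\bm\|\le a\qquad\text{and}\qquad\sup_{\bw\in B_t}\<\bxi,\bw^\flat\>\le(1-\zeta)A.\label{eq:flat}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:peaks}
With high probability, at time $t=t_*\wedge T$,
\begin{align}
\sum_{j\in\sS}\lambda_{t,j}\le\kappa\qquad\text{and}\qquad\sup_{\bw\in B_t}\sum_{j\in\sS}|\eta(w_j;h)|\le\zeta A.\label{eq:peaks}
\end{align}
Moreover, $\P\{t_*=\infty,\ |\widehat\sS\cap\sS|>p^{\delta'}\kappa\}\to0$.
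\end{proposition}

The three propositions are proved in the subsections below.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We have $\|\bP_t\bxi\|=\sup_{\bw\in B_t}\<\bxi,\bw^\flat+\eta(\bw;h)\>$. So \eqref{eq:flat} and \eqref{eq:peaks} imply that all three budgets hold at time $t_*\wedge T$. This forces $t_*=\infty$. Since $\hbv\in B_T$, we get $\<\hbv,\bv\>^2\le A^2/s\le Cs/p$. The bound on $\widehat\sS$ is the last claim of Proposition \ref{prop:peaks}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:complexity}]
With high probability $|\sS|=(1+o(1))s$. The case $\Lambda(\eps)>1$ is Theorem \ref{thm:upper}. If $\Lambda(\eps)<1$, the lower bound is Theorem \ref{thm:lower} with an arbitrarily small $\delta$. For the upper bound, read $\lceil s\log^2p\rceil$ rows, and maximize their empirical second moment over $2s$-sparse unit directions. By Lemma \ref{lem:rip} applied to these rows, the maximizer has overlap $1-o(1)$ with $\pm\bv$. Proposition \ref{prop:round} finishes with $O(\log p)$ more products.
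\end{proof}

\subsection{Proof of Proposition \ref{prop:ideal}}

If $\eps=\infty$, take $\alpha=1/2$ and $\nu=0$, and let the method ignore $d^*$. Otherwise $\mu<\infty$. Choose $\alpha\in(0,1)$ with $\alpha^{-4}<1+\eps^2$, so close to equality that $\nu=\alpha^2\mu_n/\sqrt2$ gives $\Lambda_*<1$.

Let $\bZ'$ be an independent copy of $\bZ$, and put $\bY=\alpha\bZ+\sigma\bZ'$ and $\bH=\sigma\bZ-\alpha\bZ'$. These are independent standard matrices, and $\bZ=\alpha\bY+\sigma\bH$. Writing the columns of $\bY$ as $\by_j=\varphi(N_j)\btheta_j$ gives the representation of $\bX$ in \eqref{eq:ideal}.

Let $N'_j=\<\bz'_j,\bz_j\>/\|\bz_j\|$. Let $N''_j$ be the standard normal variable obtained by the quantile transform from $\|\bz'_j\|^2-(N'_j)^2$, which is chi-square with $n-1$ degrees of freedom. These variables are independent of each other and of $(\bZ,\bxi,\bm)$. A standardized sum of $n$ i.i.d.\ variables with finite fourth moment is within $O(n^{-1/2})$ of its Gaussian quantile transform in $L^2$ \cite{Rio09}. Expanding $\|\alpha\bz_j+\sigma\bz'_j\|^2$, we get
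\[
N_j=D(\by_j)+O_{L^2}(n^{-1/2})=\alpha^2D(\bz_j)+\sqrt2\,\alpha\sigma N'_j+\sigma^2N''_j+O_{L^2}(n^{-1/2}).
\]
The variable $\omega'_j=\alpha^{-2}(\sqrt2\,\alpha\sigma N'_j+\sigma^2N''_j)$ is normal with variance $\alpha^{-4}-1<\eps^2$. So we may realize the noise in \eqref{eq:d} as $\eps\omega_j=\omega'_j+\omega''_j$, where the $\omega''_j$ are new independent normal variables with a fixed positive variance. By \eqref{eq:expand},
\[
d_j=\alpha^{-2}d^*_j+\omega''_j+{\rm err}_j,\qquad\sum_j\E\,{\rm err}_j^2\le C\Big(\frac pn+\frac{p\rho}{s}\Big)\le C,
\]
and the errors do not involve $\omega''$.

Compare the true experiment $\P$ with the experiment $\P'$ in which the errors are deleted. Conditioning on everything but $\omega''$ shows that the relative entropy of $\P$ with respect to $\P'$ is at most $C$. Hence $\P(\cE)\le(C+\log2)/\log(1/\P'(\cE))$ for every event $\cE$, and $\P'(\cE)\to0$ implies $\P(\cE)\to0$. Under $\P'$ the method is a randomized method in the ideal model.\qed

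\subsection{Proof of Proposition \ref{prop:flat}}

Let $t'\ge t_*$ be the first time at which one of the first two budgets fails. Let $\cE$ be the event that $\|\bm\|\le p$ and \eqref{eq:flat} fails at time $t'\wedge T$. The left sides in \eqref{eq:flat} increase with $t$, so it suffices to show that $\P(\cE)\to0$. The event $\cE$ depends only on $\bxi$, $\bm$ and the queries.

\paragraph{Two changes of oracle.} First replace $\varphi(N_j)$ by an independent copy in the matrix \eqref{eq:ideal}, leaving $d^*$ unchanged. With high probability $\|\bTheta\|\le C$, and the matrix changes by at most $C\sqrt{\log p}$ in operator norm. Condition on everything but $\bH$, apply Lemmas \ref{lem:fresh} and \ref{lem:lr}(a), and average using Jensen's inequality. This gives
\[
\P(\cE)\le o(1)+e^{CT\log p}\,\P_1(\cE)^{1/2},
\]
where under $\P_1$ the matrix $\bX-\bm\bxi^\sT$ is standard and independent of $(\bxi,\bm,d^*)$.

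By Lemma \ref{lem:fresh}, now with unit noise, we may take the answers under $\P_1$ to be $\<\bxi,\bq_t\>\bm+\bg_t$ and $\<\bm,\br_t\>\bxi+\bg_t$. Let $\P_2$ be the law obtained when these inner products are rounded towards zero to multiples of $p^{-2}$. We call the rounded numbers the \emph{coefficients}. On $\{\|\bm\|\le p\}$, Lemma \ref{lem:lr}(a) applies with $B=1$, so $\P_1(\cE)\le2\P_2(\cE)^{1/2}$. Since $T\log p=o(sp^{-2\delta/3})$, it is enough to prove that
\begin{align}
\P_2(\cE)\le\exp\big(CT\log p-c\,s\,p^{-2\delta/3}\big).\label{eq:goal}
\end{align}
The list of coefficients used before time $t'\wedge T$, including its length, takes at most $e^{CT\log p}$ values.

\paragraph{The right queries.} Let $\bb(x)$, $0\le x\le a^2$, be a Brownian motion in $\reals^p$ with drift $\bxi$. We answer a left query with coefficient $y\neq0$ by the increment of $\bb$ over the next unused interval of length $y^2$, divided by $y$. This has the required conditional law. Before time $t'$ the squares of the left coefficients sum to at most $a^2$, so the path is long enough. All other answers use auxiliary noise vectors.

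Let $\cF$ be generated by $\bm$, $d^*$, the path $\bb$ and the auxiliary noise. Given any list of coefficients, we can run the method using only $\cF$, halting if the path runs out. Hence $B_{t'\wedge T}$ is one of $e^{CT\log p}$ balls that are $\cF$-measurable and of dimension at most $T$. Taking $p^{-2}$-nets of these balls gives an $\cF$-measurable set ${\mathcal N}$ of $e^{CT\log p}$ vectors of norm at most one.

Given $\cF$, the $\xi_j$ are independent. With $b_j=b_j(a^2)$ and $\ell_j=\exp(\nu d^*_j-\nu^2/2-a^2/2)$, their means are
\[
\bar\xi_j=\frac{\rho\,\ell_j\sinh b_j}{1-\rho+\rho\,\ell_j\cosh b_j}\,.
\]
The denominator is the density of $(d^*_j,b_j)$ with respect to its law given $\xi_j=0$. Therefore
\[
p\,\E\,\bar\xi_j^{\,2}\le\frac{p\rho^2}{1-\rho}\,\E\{\ell_j^2\sinh^2b_j\mid\xi_j=0\}=\frac{\kappa\,e^{\nu^2}\sinh(a^2)}{1-\rho}=A_0^2.
\]
Each product $\bar\xi_jw_j^\flat$ is at most $h$, and also at most $A_0w_j^2/2+\bar\xi_j^{\,2}/(2A_0)$. So for all $\|\bw\|\le1$,
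\[
\<\bar\bxi,\bw^\flat\>\le\frac{A_0}2+\sum_j\min\Big(\frac{\bar\xi_j^{\,2}}{2A_0},\,h\Big).
\]
The summands are i.i.d., lie in $[0,h]$, and have total mean at most $A_0/2$. By Bernstein's inequality, the right side is at most $A_0+\zeta A$ except with probability $e^{-cA/h}$. Here $A/h\asymp sp^{-\delta/3}$.

Similarly, $\sum_j\E(\xi_j^2\mid\cF)\le2s$ except with probability $e^{-cs}$. On this event, for $\bw\in{\mathcal N}$, the sum $\<\bxi-\bar\bxi,\bw^\flat\>$ has conditional variance at most $2sh^2$ and terms bounded by $2h$. Thus
\[
\P_2\big\{\<\bxi-\bar\bxi,\bw^\flat\>>\zeta A/2\mid\cF\big\}\le\exp\Big\{-c\min\Big(\frac{A^2}{sh^2},\frac Ah\Big)\Big\}\le\exp(-c\,s\,p^{-2\delta/3}).
\]
Take a union bound over ${\mathcal N}$. Clipping is $1$-Lipschitz, so passing from the net to the ball costs $\|\bxi\|p^{-2}=o(A)$. Outside an event of the probability allowed in \eqref{eq:goal}, the supremum in \eqref{eq:flat} is at most $A_0+2\zeta A=(1-\zeta)A$.

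\paragraph{The left queries.} We realize $\P_2$ in the symmetric way. Let $\bb'(x)$, $0\le x\le A^2$, be a Brownian motion in $\reals^n$ with drift $\bm$, and use its increments to answer the right queries before time $t'$. Let $\cF'$ be generated by $\bxi$, $d^*$, $\bb'$ and the auxiliary noise. Then $\bR_{t'\wedge T}$ is one of $e^{CT\log p}$ projectors that are $\cF'$-measurable and of rank at most $T$.

Since $\bm\sim\normal(0,(\beta/s)\id)$, the vector $\bar\bm=\E(\bm\mid\cF')$ has i.i.d.\ normal entries of variance at most $A^2\beta^2/s^2$. So $\|\bar\bm\|\le(1+\zeta)\mu_nA$ except with probability $e^{-cn}$. The difference $\bm-\bar\bm$ is independent of $\cF'$ and Gaussian, with covariance at most $(\beta/s)\id$. As $T=o(s)$, each of the projectors $\bR$ satisfies $\|\bR(\bm-\bar\bm)\|\le\zeta a$ except with probability $e^{-cs}$. A union bound and \eqref{eq:contract} give $\|\bR_{t'\wedge T}\bm\|\le a$ outside an event of the allowed probability. This proves \eqref{eq:goal}.\qed

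\subsection{Proof of Proposition \ref{prop:peaks}}

In this subsection we condition on $(\bTheta,d^*)$. The vector $\bm$ keeps its law and is independent of $\bxi$. The $\xi_j$ are independent, and $\rho_j\equiv\P(j\in\sS\mid d^*)\le2\rho\,e^{\nu(N_j+\nu)}$. With high probability,
\begin{align}
\|\bTheta\|\le C,\qquad\max_j\rho_j\le\bar\rho\equiv\rho\,e^{C\sqrt{\log p}},\qquad\sum_j\rho_j\le Cs,\qquad\sum_j\rho_j^2\le C\kappa,\label{eq:good}
\end{align}
and we assume these bounds. The matrix \eqref{eq:ideal} is the sum of the now deterministic matrix $\alpha\bTheta\,\diag(\varphi(d_j^*))$, the noise $\sigma\bH$, and
\[
\bM=\bm\bxi^\sT+\bDelta,\qquad\bDelta=\alpha\,\bTheta\,\diag\big(\varphi(d_j^*-\nu\xi_j^2)-\varphi(d_j^*)\big).
\]
The diagonal factor in $\bDelta$ is supported on $\sS$, and its entries are at most $\nu$ in modulus.

We use the oracle of Lemma \ref{lem:fresh} and disregard the deterministic part of its answers. The \emph{censored oracle} has mean $\bM\bq_t$ or $\bM^\sT\br_t$ for $t<t_*$, and mean zero for $t\ge t_*$. For given $(\bxi,\bm)$ this mean is a function of the earlier answers. Censoring does not change the queries up to time $t_*$, and changes nothing if $t_*=\infty$. It therefore suffices to prove the proposition for the censored run, with \eqref{eq:peaks} evaluated at time $T$.

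\begin{lemma}\label{lem:spread}
Fix $\chi,c_0>0$. For each integer $k\ge\max(1,c_0\kappa)$, let $\cG_k$ be a family of at most $(p^{1-\chi}/s)^k$ subsets of $[p]$ of size $k$, determined by $(\bTheta,d^*)$ and the answers of the censored oracle. Then with high probability no member of any $\cG_k$ is contained in $\sS$.
\end{lemma}

\begin{proof}
Let $L(\bxi,\bm)$ be the density of the censored answers with respect to $\P_0$. For a set $I$ of size $k$, put $L_I=\E_{\bxi,\bm}\{\ind(I\subseteq\sS)\,L(\bxi,\bm)\}$. We claim that for every fixed integer $\ell\ge2$,
\begin{align}
\E_0L_I^\ell\le\bar\rho^{\,k\ell}\,e^{C_\ell(k+\kappa)}.\label{eq:moment}
\end{align}

Take two values $(\bxi,\bm)$ and $(\bxi',\bm')$, and any sequence of answers. Let $\bP,\bR$ be the projectors at the last time when both values satisfy \eqref{eq:budgets}. As the queries are orthonormal, the censored means obey
\[
\sum_t\<\bff_t,\bff'_t\>=\<\bM\bP,\bM'\bP\>+\<\bR\bM,\bR\bM'\>.
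\]
We expand both terms and use the budgets:
\begin{align*}
|\<\bm\bxi^\sT\bP,\bm'\bxi'^\sT\bP\>|&\le A^2|\<\bm,\bm'\>|,&|\<\bR\bm\bxi^\sT,\bR\bm'\bxi'^\sT\>|&\le a^2|\sS\cap\sS'|,\\
|\<\bm\bxi^\sT\bP,\bDelta'\bP\>|&\le A\|\bDelta'^\sT\bm\|,&|\<\bR\bm\bxi^\sT,\bR\bDelta'\>|&\le a\|\bDelta'\bxi\|\le C|\sS\cap\sS'|^{1/2}.
\end{align*}
The third budget gives $\|\bDelta\bP\|_F^2+\|\bR\bDelta\|_F^2\le C\kappa$, and likewise for $\bDelta'$. Altogether, $\sum_t\<\bff_t,\bff'_t\>\le C\,\Gamma$ with
\[
\Gamma=\kappa+|\sS\cap\sS'|+\kappa|\<\bm,\bm'\>|+\sqrt\kappa\,\|\bDelta'^\sT\bm\|+\sqrt\kappa\,\|\bDelta^\sT\bm'\|.
\]
This quantity depends neither on the answers nor on $T$. Write $L_I^\ell$ as an average over $\ell$ independent copies of $(\bxi,\bm)$. Lemma \ref{lem:lr}(b), followed by H\"older's inequality over pairs of copies, gives
\[
\E_0L_I^\ell\le\bar\rho^{\,k\ell}\,\E_Ie^{C_\ell\Gamma},
\]
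where $\E_I$ averages over two independent copies, each conditioned on its support containing $I$.

By H\"older's inequality again, it suffices to bound the exponential moment of each term of $\Gamma$, at any fixed order $x>0$. First, by \eqref{eq:good},
\[
\E_Ie^{x|\sS\cap\sS'|}\le e^{xk}\prod_j(1+e^x\rho_j^2)\le e^{C(k+\kappa)}.
\]
Second, $\kappa\<\bm,\bm'\>=\beta\rho\<\bu,\bu'\>$. Since $\rho\to0$ and $n\rho^2\le C\kappa$,
\[
\E_Ie^{x\kappa|\<\bm,\bm'\>|}\le2(1-x^2\beta^2\rho^2)^{-n/2}\le2e^{C\kappa}.
\]
Third, given $\sS'$, the variable $\|\bDelta'^\sT\bm\|$ has mean at most $C\sqrt{|\sS'|/s}$, and is a $Cs^{-1/2}$-Lipschitz function of $\bu$. Gaussian concentration and \eqref{eq:good} give
\[
\E_Ie^{x\sqrt\kappa\|\bDelta'^\sT\bm\|}\le e^{C\kappa}\,\E_Ie^{C|\sS'|/s}\le e^{C(k+\kappa)}.
\]
The last term is symmetric to this one. This proves \eqref{eq:moment}.

Now take $\ell\ge3/\chi$. There are at most $p^k$ sets $I$, so H\"older's inequality gives
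\begin{align*}
\P(\exists I\in\cG_k:I\subseteq\sS)&\le\E_0\sum_{I\in\cG_k}L_I\le\Big(\sum_{|I|=k}\E_0L_I^\ell\Big)^{1/\ell}\big(\E_0|\cG_k|\big)^{1-1/\ell}\\
&\le p^{k/\ell}\,\bar\rho^{\,k}\,e^{C(k+\kappa)}\,(p^{1-\chi}/s)^k.
\end{align*}
(If $p^{1-\chi}<s$ the families are empty.) Since $\kappa\le k/c_0$, the last line is at most $p^{-\chi k/2}$ for large $p$, uniformly in $k$. Summing over $k\ge1$ proves the lemma.
\end{proof}

It remains to show that a failure of the proposition places a member of some such family inside $\sS$. We use $\binom Nk\le(eN/k)^k$ and the following consequence of $\sum_{k\le p}1/k\le2\log p$. For a non-increasing sequence $(x_k)$ with at most $p$ terms, and $y>0$,
\begin{align}
\sum_{k>k_0}x_k>y\quad\Longrightarrow\quad x_k>\frac{y}{2k\log p}\ \text{ for some }k>k_0.\label{eq:pigeon}
\end{align}

\paragraph{The third budget.} Write $\lambda_j=\lambda_{T,j}$. We have $\lambda_j\le2$ and $\sum_{j\le p}\lambda_j\le T(1+\|\bTheta\|^2)\le CT$. Suppose that $\sum_{j\in\sS}\lambda_j>\kappa$. The $k_0=\lfloor\kappa/4\rfloor$ largest terms contribute at most $\kappa/2$. By \eqref{eq:pigeon}, for some $k>k_0$ the support contains $k$ elements of
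\[
J_k=\{j:\lambda_j>\kappa/(4k\log p)\}.
\]
Moreover $|J_k|/k\le CT\log p/\kappa\le Cp^{1-\delta}\log p/s$. Lemma \ref{lem:spread}, applied with $\chi=\delta/2$ to the $k$-subsets of $J_k$, shows that this has probability $o(1)$.

\paragraph{The peaks.} Suppose that some $\bw\in B_T$ has $\sum_{j\in\sS}|\eta(w_j;h)|>\zeta A$. Sort the numbers $|w_j|$ with $j\in\sS$ and $|w_j|>h$ in decreasing order. Their sum exceeds $\zeta A$. Since $\|\bw\|\le1$, the first $k_0=\lfloor\zeta^2A^2/4\rfloor$ of them contribute at most $\zeta A/2$. By \eqref{eq:pigeon} there are $k>k_0$ and $I\subseteq\sS$ with $|I|=k$ such that
\[
|w_j|\ge h_k\equiv\max\Big(h,\ \frac{\zeta A}{4k\log p}\Big)\qquad\text{for all }j\in I.
\]
Note that $k\ge\max(1,c\kappa)$. We now build a small family that contains $I$ and depends only on $\bP_T$ and $k$.

Let $H_k=\{j:\|\bP_T\be_j\|^2>kh_k^2/\log p\}$. Since $\sum_j\|\bP_T\be_j\|^2\le T$,
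\[
\frac{|H_k|}k\le\frac{T\log p}{(kh_k)^2}\le\frac{CT\log^3p}{\kappa}\le\frac{Cp^{1-\delta}\log^3p}{s}\,.
\]
On the range of $\bP_T$ consider the seminorm $\|\bw\|_*=\max_{j\notin H_k}|w_j|$. The $j$-th coordinate of a standard Gaussian vector $\bg$ of this space has variance $\|\bP_T\be_j\|^2$. Hence $(\E\|\bg\|_*)^2\le Ckh_k^2$. By Lemma \ref{lem:sudakov}, $B_T$ contains an $(h_k/2)$-net ${\mathcal N}_k$ for $\|\cdot\|_*$ of size at most $e^{Ck}$. For $\bw'\in{\mathcal N}_k$, let $J(\bw')=\{j:|w'_j|\ge h_k/2\}$. Then
\[
\frac{|J(\bw')|}k\le\frac4{kh_k^2}\le\frac{C\log p}{Ah}\le\frac{Cp^{1-\delta/3}\log p}s\,.
\]
If $\bw'$ is the net point closest to $\bw$, then $I\subseteq H_k\cup J(\bw')$. Let $\cG_k$ consist of the $k$-subsets of the sets $H_k\cup J(\bw')$, for $\bw'\in{\mathcal N}_k$. For large $p$,
\[
|\cG_k|\le\big(Cp^{1-\delta/3}\log p/s\big)^k\le\big(p^{1-\delta/4}/s\big)^k.
\]
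By Lemma \ref{lem:spread}, with high probability no such $\bw$ exists. This proves \eqref{eq:peaks}.

\paragraph{The estimated support.} Let $k=\lfloor p^{\delta'}\kappa\rfloor+1$. The set $\widehat\sS$ has at most $(2es/k)^k\le(p^{1-\delta'/2}/s)^k$ subsets of size $k$. By Lemma \ref{lem:spread}, with high probability none of them is contained in $\sS$. Thus $|\widehat\sS\cap\sS|\le p^{\delta'}\kappa$ in the censored run, which agrees with the true run when $t_*=\infty$.\qed

\end{document}
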